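\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title[Nearly coherent superquantiles]{Nearly coherent superquantiles. Minimax bounds under Pareto-bounded tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work, we study how much subadditivity a measure of risk must give up in order to be estimable from heavy-tailed data, a question suggested by the Bregman superquantile. We consider all the law-invariant, monotone, homogeneous and constant-preserving measures of risk on nonnegative losses that are subadditive up to a factor $2^\kappa$. The criterion is the minimax relative error, from $n$ independent observations, over the distributions whose tail beyond a fixed quantile is at most $K>1$ times a Pareto tail of index $a\le 2$. For $1<a<2$, small $\kappa$ and large $n$, the best error over all these measures has order $n^{-1/2}\min(n^{1/a},\kappa^{-1/(a-1)})^{1-a/2}$. For $a\le1$, the rate $n^{-1/2}$ is attainable if and only if $\kappa>1/a-1$. For Cauchy tails, the best squared error behaves as $n\to\infty$ like $(K/\kappa)^{1/\kappa}/n$, up to powers of $\kappa$ when $\kappa$ is small. One explicit capped superquantile achieves these bounds. Bregman superquantiles do not: for Cauchy tails the rate $n^{-1/2}$ costs them a factor at least $2$, whereas any factor above $1$ suffices in general.
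\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and scope}

This article quantifies the statistical cost of coherence. The superquantile is subadditive, but it is hard to estimate when the variance is infinite. Labopin-Richard, Gamboa, Garivier and Iooss \cite{LGGI} proposed to compute it after a change of scale, which gives the Bregman superquantile. They showed that with the logarithmic scale the Monte Carlo estimator is asymptotically Gaussian for every Pareto distribution. They also stated that concave subadditive changes of scale preserve subadditivity. This last statement is incorrect (see Section \ref{sec:counter}), and so there is a trade-off to understand. How close to subadditive can a measure of risk be while remaining easy to estimate? Is a change of scale the best way to get there?

We answer with lower bounds that hold simultaneously for all nearly subadditive measures of risk and all estimators, and with an example that matches them. The match is up to constants for tail indices $1<a\le2$. For $a\le1$ the cost explodes at least exponentially near the threshold, and the match is up to a polynomial factor. The rest of the introduction fixes the axioms and reviews earlier work. Section 2 presents three nearly coherent superquantiles. Section 3 states the minimax bounds and illustrates them on Pareto and Cauchy distributions. The proofs are gathered in Section 4.

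\subsection{Nearly coherent measures of risk}

Losses are nonnegative random variables on an atomless probability space. We fix $\alpha\in]0,1[$ and set $\beta:=1-\alpha$. The tail function and the superquantile of $X$ are
$$T_X(x):=\min\Big(1,\frac{\P(X>x)}{\beta}\Big),\qquad Q_\alpha(X):=\frac1\beta\int_\alpha^1F_X^{-1}(u)\,du=\int_0^\infty T_X(x)\,dx .$$
The superquantile is coherent \cite{AT,ADEH}. We relax subadditivity by a constant factor.

\begin{definition}\label{def}
Let $\kappa\ge0$. A measure of risk $\R$, with values in $[0,+\infty]$ and depending only on the distribution, is $\kappa$-coherent if it satisfies:
\begin{itemize}
\item[i)] Constant invariance: $\R(c)=c$ for constants $c\ge0$.
\item[ii)] Positive homogeneity: $\R(tX)=t\R(X)$ for $t>0$.
\item[iii)] Near subadditivity: $\R(X+Y)\le2^\kappa\big(\R(X)+\R(Y)\big)$.
\item[iv)] Monotonicity: $\R(X)\le\R(Y)$ when $X\le Y$.
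\end{itemize}
It is cash additive if moreover $\R(X+c)=\R(X)+c$ for constants $c\ge0$.
\end{definition}

Throughout the paper, $p$ and $\kappa$ are related by
$$p:=\frac1{1+\kappa}\in]0,1].$$
If $m$ is a power of two and $X_1,\dots,X_m$ have the same distribution, with any dependence, iterating iii) gives
\begin{equation}\label{eq:double}
\R(X_1+\dots+X_m)\le m^{1/p}\,\R(X_1).
\end{equation}

\begin{remark}
The conflict between exact subadditivity and robustness was identified by Cont, Deguest and Scandolo \cite{CDS} and refined in \cite{KSZ}. Convex measures of risk are also known to break down on losses with infinite mean \cite{Del,FS}. On the statistical side, Bartl and Tangpi \cite{BT} give rates for plug-in estimators of convex measures of risk, Bartl and Eckstein \cite{BE} estimate the superquantile optimally when its asymptotic variance is finite, and Kania \cite{Kan} characterises the coherent measures that are uniformly estimable on a bounded support. The rate $n^{-(1-1/a)}$ that appears below for $\kappa=0$ is the familiar one for a heavy-tailed mean \cite{DLLO}. The size of violations of subadditivity is studied in \cite{WBT}.

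These statistical works take the measure of risk as given. Here we optimise over it, and the object of interest is the dependence on $\kappa$. We know of no earlier bound on this dependence.
\end{remark}

\section{Nearly coherent superquantiles}

In this section we build three $\kappa$-coherent versions of the superquantile. All three reduce to $Q_\alpha$ when $\kappa=0$.

\subsection{Bregman, distorted and capped superquantiles}

Let $\gamma$ be strictly convex and differentiable on $]0,+\infty[$, and let $\phi:=\gamma'$. The Bregman superquantile of \cite{LGGI} is
$$Q_\alpha^{d_\gamma}(X):=\phi^{-1}\Big(\frac1\beta\int_\alpha^1\phi\big(F_X^{-1}(u)\big)\,du\Big),$$
with the value $+\infty$ if the integral is $+\infty$. For $\gamma(x)=x^{1+p}$ it equals
$$\B_p(X):=Q_\alpha(X^p)^{1/p}=\Big(\int_0^\infty p\,x^{p-1}T_X(x)\,dx\Big)^{1/p}.$$

\begin{definition}
The distorted superquantile $\D_p$ and the capped superquantile $\M_p$ are
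$$\D_p(X):=\int_0^\infty T_X(x)^{1/p}\,dx,\qquad \M_p(X):=\Big(\sup_{\lambda>0}\psi_X(\lambda)\Big)^{1/p},$$
where
$$\psi_X(\lambda):=\lambda^{p-1}Q_\alpha(X\wedge\lambda)=\lambda^{p-1}\int_0^\lambda T_X(x)\,dx.$$
\end{definition}

\textbf{Interpretation.} The capped superquantile truncates the loss at a level $\lambda$ that the distribution itself selects. The factor $\lambda^{p-1}$ penalises high levels.

The ingredients are classical. The quantities $\B_p^p$, $\D_p^p$ and $\M_p^p$ are the norms of $T_X$ in the Lorentz spaces $L^{1/p,1}$, $L^{1/p}$ and $L^{1/p,\infty}$ (see \cite{BS}). The functional $\D_p$ is Wang's proportional hazards transform \cite{Wang} of the tail, with an exponent on the convex side. The functional $\M_p$ is a tail version of a $p$-norm on weak $L^p$, a space known to be $p$-normable for $p<1$ (see \cite{Kal}). Our contribution is their statistical optimality.

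\subsection{Near coherence of the three superquantiles}

\begin{proposition}\label{prop:coh}
Let $\kappa\ge0$.
\begin{itemize}
\item[i)] $\B_p$, $\D_p$ and $\M_p$ are $\kappa$-coherent, and the factor $2^\kappa$ cannot be lowered for any of them. Moreover, $\D_p$ is cash additive.
\item[ii)] $F_X^{-1}(\alpha)\le\M_p(X)\le\B_p(X)\le Q_\alpha(X)$, and $\M_p(X)\to Q_\alpha(X)$ as $\kappa\to0$.
\end{itemize}
\end{proposition}

\subsubsection{A counter-example}\label{sec:counter}

Let $2\le u<v$. Let $(X,Y)$ take each of the values $(u,v)$ and $(v,u)$ with probability $\beta/2$, and the value $(u,u)$ otherwise. Then
$$Q_\alpha^{d_\gamma}(X+Y)=u+v,\qquad Q_\alpha^{d_\gamma}(X)=Q_\alpha^{d_\gamma}(Y)=\phi^{-1}\Big(\frac{\phi(u)+\phi(v)}2\Big).$$
Subadditivity therefore fails whenever $\phi$ is strictly concave, for instance for $\B_p$ with $p<1$. This contradicts Proposition 2.1 iii) of \cite{LGGI}; the limit theorems of that paper do not use it. The failure persists for continuous distributions, as one sees by adding small independent uniform variables to $X$ and $Y$. For the geometric and harmonic superquantiles, $Q_\alpha^{d_\gamma}(X)$ equals $\sqrt{uv}$ and $2uv/(u+v)$. Letting $v\to\infty$ shows that they satisfy iii) of Definition \ref{def} for no finite $\kappa$.

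\section{Estimation of nearly coherent measures of risk}

In this section we compare the Monte Carlo estimators of the three superquantiles with the best that any measure of risk and any estimator can do.

\subsection{Monte Carlo estimator and minimax error}

Let $(X_1,\dots,X_n)$ be an i.i.d.\ sample distributed as $X$. Write $S(x):=\P(X>x)$ and $T:=T_X$, and set
$$\widehat S(x):=\frac1n\sum_{i=1}^n\one_{X_i>x},\qquad \widehat T:=\min\big(1,\widehat S/\beta\big).$$
The Monte Carlo estimators $\widehat\B_p$, $\widehat\D_p$ and $\widehat\M_p$ are obtained by replacing $T$ with $\widehat T$.

Fix $a>0$ and $K>1$. For a scale $s>0$, consider the following assumptions.
\begin{itemize}
\item[\textbf{H1)}] $\P(X\ge s)\ge\beta$.
\item[\textbf{H2)}] $T_X(x)\le K(s/x)^a$ for all $x>0$. Equivalently, $\P(X>x)\le\beta K(s/x)^a$ for all $x>sK^{1/a}$.
\end{itemize}
Let $\Pa_a(s)$ be the convex set of distributions satisfying \textbf{H1} and \textbf{H2}, and let $\Pa_a:=\bigcup_{s>0}\Pa_a(s)$. In words, the tail beyond the $\alpha$-quantile is at most $K$ times a Pareto tail of index $a$. Atoms are allowed. The Monte Carlo estimators use none of $a$, $K$ and $s$.

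\begin{definition}
The minimax relative error $e_n(\R)$ is the infimum of the $\varepsilon>0$ for which some estimator $\widehat R=\widehat R(X_1,\dots,X_n)$ satisfies
$$\P\big(|\ln\widehat R-\ln\R(X)|>\varepsilon\big)\le\frac15\quad\text{for every distribution in }\Pa_a.$$
We set $e_n(\R)=+\infty$ if $\R$ takes the value $0$ or $+\infty$ on $\Pa_a$. Finally,
$$e_n^*(\kappa):=\inf\{e_n(\R):\R\text{ is $\kappa$-coherent}\}.$$
\end{definition}

By \eqref{eq:double}, a $\kappa$-coherent measure is positive on indicators of non-null events, so it never vanishes on $\Pa_a$.

\subsection{Minimax bounds and asymptotics}

Unless stated otherwise, the positive constants $c,C,n_0,\kappa_0,\delta_0$ depend only on $(\alpha,a,K)$.

\begin{theorem}\label{thm:main}
\
\begin{itemize}
\item[i)] Let $1<a\le2$, $n\ge n_0$ and $0\le\kappa\le\kappa_0$. Set $L:=\min(n^{1/a},\kappa^{-1/(a-1)})$, and
$$r_n:=\sqrt{\frac{L^{2-a}}n}\ \text{ if }a<2,\qquad r_n:=\sqrt{\frac{\ln L}n}\ \text{ if }a=2.$$
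Then $c\,r_n\le e_n^*(\kappa)\le e_n(\M_p)\le C\,r_n$.

\item[ii)] Let $0<a\le1$. If $p\ge a$, then $\inf_n e_n^*(\kappa)>0$. If $p<a$, set
$$V:=\Big(\frac K{1-p}\Big)^{\frac a{a-p}}.$$
Then $\limsup_n n\,e_n(\M_p)^2\le Cp^{-2}V$. If moreover $a-p\le\delta_0$, then
$$\liminf_{n\to\infty}n\,e_n^*(\kappa)^2\ge(a-p)^C\,V.$$

\item[iii)] Let $a=1$ and $0<\eta<1$. For all sufficiently small $\kappa>0$,
$$e_n^*(\kappa)\ge\ln2\quad\text{whenever}\quad n\le\kappa^{-(1-\eta)/\kappa}.$$
\end{itemize}
The upper bounds are achieved by $\widehat\M_p$.
\end{theorem}

\begin{remark}
For $1<a<2$, relaxing subadditivity gains at most a constant as long as $\kappa\le n^{-(1-1/a)}$. For larger $\kappa$, the squared error has order $\kappa^{-(2-a)/(a-1)}/n$. In this range of $a$, the proof of the lower bound uses near subadditivity only for pairs of independent and identically distributed losses.
\end{remark}

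The next theorem shows what is lost by insisting on a change of scale, or on cash additivity.

\begin{theorem}\label{thm:families}
Let $0<a\le2$ and $\kappa\ge0$ be fixed, and let $n$ be large. Here the constants may also depend on $\kappa$ and $\gamma$.
\begin{itemize}
\item[i)] Let $Q_\alpha^{d_\gamma}$ be a Bregman superquantile, homogeneous or not, that satisfies iii) of Definition \ref{def} for finitely valued $X,Y\ge1$. If $p\ge a$, it is infinite at the Pareto distribution of index $a$. If $p<a$, then
$$e_n(Q_\alpha^{d_\gamma})\ge c\,n^{-(1-p/a)}.$$
Conversely, $e_n(\B_p)\le Cn^{-\min(1/2,\,1-p/a)}$ if $p<a$ and $p\ne a/2$.

\item[ii)] If $\R$ is $\kappa$-coherent and cash additive, then
$$e_n(\R)\ge c\min\big(1,n^{-(1/p-1/a)}\big).$$
Conversely, $e_n(\D_p)\le Cn^{-\min(1/2,\,1/p-1/a)}$ if $p<a$ and $1/p-1/a\ne1/2$.
\end{itemize}
The upper bounds are achieved by $\widehat\B_p$ and $\widehat\D_p$.
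\end{theorem}

The capped superquantile also has a Gaussian limit theorem.

\begin{proposition}\label{prop:clt}
Let $p<\min(a,1)$ and let $X$ have a distribution in $\Pa_a$. Assume that $F_X^{-1}$ is continuous at $\alpha$ and that $\psi_X$ has a unique maximiser $\lambda_*$. With $q:=F_X^{-1}(\alpha)$,
$$\sqrt n\,\ln\frac{\widehat\M_p}{\M_p(X)}\Longrightarrow\mathcal N\left(0,\frac{\operatorname{Var}\big((X\wedge\lambda_*-q)_+\big)}{p^2\beta^2\,Q_\alpha(X\wedge\lambda_*)^2}\right).$$
\end{proposition}

\subsection{Examples}

\subsubsection{Pareto distribution}

Here $T(x)=\min(1,(q/x)^a)$, so the distribution belongs to $\Pa_a$. Let $p<\min(a,1)$. The derivative of $\psi_X$ has the sign of $\lambda T(\lambda)-(1-p)\int_0^\lambda T$, which changes once, at
$$\lambda_*=q\Big(\frac{a-p}{a(1-p)}\Big)^{1/(a-1)}\ \text{ if }a\ne1,\qquad\lambda_*=q\,e^{1/\kappa}\ \text{ if }a=1.$$
Proposition \ref{prop:clt} therefore applies.

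The table gives the critical value of the factor $2^\kappa$ for $0<a<2$. The rate $n^{-1/2}$ is attainable on $\Pa_a$ above this value, and is not attainable below it.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}
Family & General $a$ & $a=3/2$ & $a=1$ & $a=1/2$\\ \hline
Bregman superquantiles & $2^{2/a-1}$ & $2^{1/3}$ & $2$ & $8$\\
Cash additive measures & $2^{1/a-1/2}$ & $2^{1/6}$ & $\sqrt2$ & $2\sqrt2$\\
All $\kappa$-coherent measures & $\max(1,2^{1/a-1})$ & $1$ & $1$ & $2$
\end{tabular}
\end{center}

The best change of scale thus needs the square of the factor needed by the best cash additive measure.

\subsubsection{Cauchy distribution}

The one-sided Cauchy distribution, which is the motivating example of \cite{LGGI}, belongs to $\Pa_1$ when $\alpha\ge1/2$ and $K\ge4/\pi$. For every $\kappa>0$, the capped superquantile is finite on $\Pa_1$ and is uniformly estimable there at the rate $n^{-1/2}$. However, Theorem \ref{thm:main} ii) gives, as $\kappa\to0$,
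$$\ln\Big(\liminf_{n\to\infty}n\,e_n^*(\kappa)^2\Big)=\frac1\kappa\ln\frac K\kappa+O\Big(\ln\frac1\kappa\Big),$$
and the same holds with $\limsup$. By iii), even an estimate within a factor smaller than $2$ requires, in the worst case, a number of observations that is superexponential in $1/\kappa$.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:coh}: near coherence}

\begin{proof}
\textbf{Proof of i).} Constant invariance, homogeneity and monotonicity are read on the formulas in terms of $T_X$. So is the cash additivity of $\D_p$. Since $(u^p+v^p)^{1/p}\le2^\kappa(u+v)$, it remains to show that the $p$-th powers of the three measures are subadditive.

The functions $x\mapsto x^p$ and $x\mapsto x\wedge\lambda$ are subadditive on $\mathbb R_+$, and $Q_\alpha$ is monotone and subadditive. This settles $\B_p^p$, and gives
$$\int_0^\lambda T_{X+Y}\le\int_0^\lambda(T_X+T_Y)\qquad(\lambda>0),$$
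which settles $\M_p^p$. Both integrands are nonincreasing. The Hardy--Littlewood--P\'olya principle \cite[Chapter 2]{BS} then gives $\|T_{X+Y}\|_{1/p}\le\|T_X+T_Y\|_{1/p}$, and Minkowski's inequality settles $\D_p^p$.

If $\P(A)=t\beta$ with $t\le1$, each of the three measures equals $t^{1/p}$ at $\one_A$. Two disjoint events of probability $\beta/2$ give equality in iii) of Definition \ref{def}.

\textbf{Proof of ii).} The three inequalities follow, in order, from the choice $\lambda=F_X^{-1}(\alpha)$, from $\lambda^{p-1}(x\wedge\lambda)\le x^p$, and from Jensen's inequality. Finally, $\liminf_{p\to1}\M_p(X)\ge Q_\alpha(X\wedge\lambda)$ for every $\lambda$, and we let $\lambda\to\infty$.
\end{proof}

\subsection{Mathematical tools}

\subsubsection{A testing lemma}

Let $H^2(P_0,P_1):=\int(\sqrt{f_0}-\sqrt{f_1})^2$ be the squared Hellinger distance, where $f_0,f_1$ are densities for a common dominating measure. For any coupling $(X_0,X_1)$ of $P_0$ and $P_1$, we have $H^2\le2\P(X_0\ne X_1)$. The next lemma is Le Cam's two-point method applied along a path of mixtures, in the spirit of \cite{DL}.

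\begin{lemma}\label{lem:test}
Let $\R$ be any functional of the distribution, and let $P_0,P_1\in\Pa_a(s)$. Assume that $\R(P_1)\ge e^\Delta\R(P_0)$ and $H(P_0,P_1)\le h$, where $\Delta,h>0$. Then
$$e_n(\R)\ge\frac{\Delta}{2\lceil\pi h\sqrt n\rceil}.$$
\end{lemma}

\begin{proof}
We may assume that $0<\R<\infty$ on $\Pa_a$. The mixtures $\cos^2t\,P_0+\sin^2t\,P_1$, for $0\le t\le\pi/2$, belong to $\Pa_a(s)$. Let $g_t:=(f_0\cos^2t+f_1\sin^2t)^{1/2}$. By the Cauchy--Schwarz inequality, $(\sqrt{f_0}+\sqrt{f_1})\sin t\cos t\le g_t$. Hence $|\partial_tg_t|\le|\sqrt{f_1}-\sqrt{f_0}|$, and the path is $h$-Lipschitz for $H$.

Cut $[0,\pi/2]$ into $N:=\lceil\pi h\sqrt n\rceil$ equal intervals. The endpoints $P,P'$ of one of them satisfy
$$\ln\R(P')-\ln\R(P)\ge\Delta/N,\qquad H(P,P')\le1/(2\sqrt n).$$
The total variation distance between their $n$-fold products is at most $\sqrt n\,H(P,P')\le1/2$. An estimator with accuracy $\varepsilon<\Delta/(2N)$ would give an event with probability at least $4/5$ under one product and at most $1/5$ under the other. This is impossible.
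\end{proof}

\subsubsection{Positive stable distributions}

For $0<\theta\le1$, set $\sigma:=1/(1+\theta)$ and let $Z>0$ satisfy $\E(e^{-vZ})=e^{-v^\sigma}$ for $v\ge0$. Then $Z\to1$ in probability as $\theta\to0$. If $Z'$ is an independent copy, $Z+Z'$ is distributed as $2^{1+\theta}Z$. This failure of diversification is well known (see \cite{Ibr}). We use it after truncation, to force a nearly coherent measure to react to rare events.

\begin{lemma}\label{lem:stable}
\
\begin{itemize}
\item[i)] For $x>1$, we have $\displaystyle\P(Z>x)\le\frac\theta x\cdot\frac{x^{1-\sigma}}{1-x^{-\sigma}}$.
\item[ii)] Let $\R$ be $\kappa$-coherent and let $W\ge0$ be independent of $Z$. For every $\lambda>0$ and every integer $k\ge1$,
$$\R\big(W(Z\wedge2^{k(1+\theta)}\lambda)\big)\ge2^{k(\theta-\kappa)}\,\R\big(W(Z\wedge\lambda)\big).$$
\end{itemize}
\end{lemma}

\begin{proof}
By Pollard's formula \cite{Pol}, the density of $Z$ is
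$$\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(j\sigma+1)}{j!}\sin(\pi j\sigma)\,x^{-j\sigma-1}.$$
We have $\Gamma(j\sigma+1)\le j!$ by log-convexity, and $|\sin(\pi j\sigma)|\le\pi j(1-\sigma)=\pi j\sigma\theta$. Integrating gives $\P(Z>x)\le\theta\sum_{j\ge1}x^{-j\sigma}$, which is i).

For ii), it is enough to treat $k=1$. Let $\lambda':=2^{1+\theta}\lambda$ and let $Z'$ be a copy of $Z$ independent of $(W,Z)$. Then
$$W(Z\wedge\lambda')+W(Z'\wedge\lambda')\ge W\big((Z+Z')\wedge\lambda'\big),$$
and the right-hand side is distributed as $2^{1+\theta}W(Z\wedge\lambda)$. The axioms give
$$2^{1+\kappa}\,\R\big(W(Z\wedge\lambda')\big)\ge2^{1+\theta}\,\R\big(W(Z\wedge\lambda)\big).$$
\end{proof}

\subsubsection{Complete mixability}

We use the following theorem of Wang and Wang \cite{WW}. Let a probability distribution with support $[0,1]$ have a monotone density and mean $\mu$. If the integer $j$ satisfies $1/j\le\mu\le1-1/j$, then there exist $\xi_1,\dots,\xi_j$, each with this distribution, such that $\xi_1+\dots+\xi_j=j\mu$ almost surely.

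\subsubsection{The empirical tail function}

Let the distribution of $X$ belong to $\Pa_a(1)$. Then $T=1$ on $[0,1[$, and $S(x)\le K(1\vee x)^{-a}$ for all $x\ge0$. Since $|\widehat T-T|\le|\widehat S-S|/\beta$,
\begin{equation}\label{eq:mean}
\E|\widehat T(x)-T(x)|\le Cn^{-1/2}(1\vee x)^{-a/2}.
\end{equation}
We recall two classical inequalities (see \cite[Chapter 9]{SW}). The Dvoretzky--Kiefer--Wolfowitz inequality states that $\P(\sqrt n\|\widehat S-S\|_\infty>y)\le Ce^{-2y^2}$. Daniels' inequality states that, for $t\ge1$, the event $\Omega_t:=\{\widehat S(x)\le tS(x)\text{ for all }x\}$ has probability at least $1-1/t$. On $\Omega_t$,
\begin{equation}\label{eq:daniels}
\max\big(T(x),\widehat T(x)\big)\le\min(1,tKx^{-a})\qquad(x>0).
\end{equation}

Write $\psi:=\psi_X$, and let $\widehat\psi$ be its empirical version. Set $\Psi:=\sup\psi=\M_p(X)^p$ and $\widehat\Psi:=\sup\widehat\psi$. Note that $\Psi\ge\psi(1)=1$.

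\begin{lemma}\label{lem:loc}
Let $1\le\Lambda\le\infty$ and assume that $\max(T(x),\widehat T(x))\le(1-p)x^{-p}$ for all real $x\ge\Lambda$. Then
$$|\widehat\Psi-\Psi|\le\sup_{1\le\lambda\le\Lambda}|\widehat\psi(\lambda)-\psi(\lambda)|\le\int_0^\Lambda(1\vee x)^{p-1}|\widehat T(x)-T(x)|\,dx.$$
\end{lemma}

\begin{proof}
For $\lambda\le1$ we have $\psi(\lambda)\le\lambda^p\le1$. For $\lambda\ge\Lambda$,
$$\int_0^\lambda T\le\psi(\Lambda)\Lambda^{1-p}+\lambda^{1-p}-\Lambda^{1-p}\le\max(1,\psi(\Lambda))\,\lambda^{1-p}.$$
The same bounds hold for $\widehat\psi$. Hence $\Psi=\sup_{[1,\Lambda]}\psi\ge1$ and
$$\sup_{[1,\Lambda]}\widehat\psi\le\widehat\Psi\le\max\Big(1,\sup_{[1,\Lambda]}\widehat\psi\Big).$$
This gives the first inequality. The second holds because $\lambda^{p-1}\le(1\vee x)^{p-1}$ when $\lambda\ge1\vee x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the lower bounds}

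\begin{proof}
Let $\R$ be $\kappa$-coherent. In each step we build two losses $X_0,X_1$ and numbers $\Delta,h$ that do not depend on $\R$. Lemma \ref{lem:test} then bounds $e_n^*(\kappa)$.

In Steps 1 and 2 we take
$$\theta:=\max\big(2\kappa,\,n^{-(a-1)/a}\big),$$
so that $\theta-\kappa\ge\theta/2$ and $\theta\asymp L^{1-a}$. The choice of $n_0$ and $\kappa_0$ makes $\theta$ as small as needed.

\medskip
\textbf{Step 1: the case $1<a<2$.}
Fix $s<1$ such that $x_0:=sK^{1/a}>1$. For small $\theta$ and $x_0<x\le4\theta^{-1/(a-1)}$, we have $x^{1-\sigma}\le x^\theta\le2$. Lemma \ref{lem:stable} i) then gives $\P(Z>x)\le C_0\theta/x$, with $C_0:=2/(1-x_0^{-1/2})$.

Fix $b\in]0,1]$ such that $C_0(4b)^{a-1}\le\beta Ks^a$, and set $\lambda:=b\,\theta^{-1/(a-1)}$. Then
$$\P(Z>x)\le\beta K(s/x)^a\qquad(x_0<x\le4\lambda).$$
For small $\theta$ we also have $\lambda>x_0$ and $\P(Z\ge s)\ge\beta$. Thus
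$$X_0:=Z\wedge\lambda,\qquad X_1:=Z\wedge2^{1+\theta}\lambda$$
have distributions in $\Pa_a(s)$. By Lemma \ref{lem:stable} ii) with $W=1$, we may take $\Delta=\theta\ln2/2$. Since $\{X_0\ne X_1\}=\{Z>\lambda\}$, we may take $h^2=2C_0\theta/\lambda\asymp L^{-a}$. As $nh^2\ge c$, we obtain
$$e_n(\R)\ge\frac{c\,\theta}{h\sqrt n}\ge c\,\frac{L^{1-a/2}}{\sqrt n}.$$

\medskip
\textbf{Step 2: the case $a=2$.}
Set $k:=\lfloor\frac14\log_2(1/\theta)\rfloor\asymp\ln L$ and $\lambda:=2^{1+k(1+\theta)}\le2\theta^{-1/2}$. Let $W$ be independent of $Z$, with density $2x^{-3}\one_{x\ge1}$. Define
$$Y_0:=Z\wedge2,\qquad Y_1:=Z\wedge\lambda,\qquad X_i:=WY_i.$$
As in Step 1, $\P(Z>x)\le C\theta/x$ on $[2,\lambda]$. Hence
\begin{equation}\label{eq:second}
\E\big((Z\wedge y)^2\one_{Z>2}\big)=4\P(Z>2)+\int_2^y2x\,\P(Z>x)\,dx\le C\theta y\qquad(2\le y\le\lambda).
\end{equation}
In particular, $\E(Y_0^2)$ and $\E(Y_1^2)$ tend to $1$ as $\theta\to0$.

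Fix $s>1$ with $\beta<s^{-2}<K\beta$. We have $\P(X_i\ge s)\to s^{-2}$ and $\P(X_i>x)\le\E(Y_i^2)x^{-2}$. So both distributions belong to $\Pa_2(s)$ for small $\theta$. By Lemma \ref{lem:stable} ii), we may take $\Delta=k\theta\ln2/2$.

The density of $X_i$ is $2x^{-3}g_i(x)$, where $g_i(x):=\E(Y_i^2\one_{Y_i\le x})$. For $x<2$ we have $g_0(x)=g_1(x)$. For $x\ge2$ we have $g_0(x)\ge1/2$, and \eqref{eq:second} gives $|g_1(x)-g_0(x)|\le C\theta(x\wedge\lambda)$. Therefore
$$H^2\le\int_2^\infty\frac{2}{x^3}\,\frac{(g_1-g_0)^2}{g_0}\,dx\le C\theta^2\int_2^\infty\frac{(x\wedge\lambda)^2}{x^3}\,dx\le C\theta^2k=:h^2.$$
Again $nh^2\ge c$, and so $e_n(\R)\ge c\sqrt{k/n}$.

\medskip
\textbf{Step 3: the case $a=1$.}
Let $\theta>\kappa$ be small, $\ell:=\ln(1/\theta)$ and $s:=1-3\theta\ell$. For $v:=\theta^{-2}$ we have $v^\sigma\ge v(1-2\theta\ell)$. By Markov's inequality,
$$\P(Z<s)\le e^{vs-v^\sigma}\le e^{-\ell/\theta}\le\theta.$$
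Let $I$ be a Bernoulli variable of parameter $\beta/(1-\theta)$, independent of $Z$. Then $\P(IZ\ge s)\ge\beta$.

Define $\Lambda_\theta$ by $\Lambda_\theta^{1-\sigma}=Ks(1-\theta)^2/\theta$. Since $1/(1-\sigma)=1+1/\theta$,
\begin{equation}\label{eq:Lambda}
\ln\Lambda_\theta=\frac1\theta\ln\frac K\theta+O(\ell).
\end{equation}
For small $\theta$ we have $Ks\ge(K+1)/2>1$. We claim that, for $Ks<x\le\Lambda_\theta$,
$$\frac{x\,\P(IZ>x)}\beta\le\frac{\theta x^{1-\sigma}}{(1-\theta)(1-x^{-\sigma})}\le Ks.$$
The first inequality is Lemma \ref{lem:stable} i). If $x\le\theta^{-2}$, the middle term is $O(\theta)$. If $x\ge\theta^{-2}$, then $x^{-\sigma}\le\theta$ and the second inequality follows from the definition of $\Lambda_\theta$.

Let $k\ge1$ be an integer such that $\lambda:=2^{-k(1+\theta)}\Lambda_\theta\ge K$. By the above,
$$X_0:=I(Z\wedge\lambda),\qquad X_1:=I(Z\wedge\Lambda_\theta)$$
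have distributions in $\Pa_1(s)$ and differ with probability at most $K/\lambda$. By Lemma \ref{lem:stable} ii), we may take
$$\Delta=k(\theta-\kappa)\ln2,\qquad h^2=2K/\lambda.$$

For ii) with small $\kappa>0$, choose $\theta=\kappa+\kappa^2$ and $k=1$. Both $1/\theta$ and $1/(1-p)$ equal $1/\kappa+O(1)$, so \eqref{eq:Lambda} gives $\ln\Lambda_\theta=\ln V+O(\ln(1/\kappa))$. Hence
$$\liminf_n n\,e_n^*(\kappa)^2\ge\frac{\Delta^2}{4\pi^2h^2}\ge c\,\kappa^4\Lambda_\theta\ge(1-p)^CV.$$

For iii), choose $\theta=(1+\eta)\kappa$ and $k=\lceil2/(\eta\kappa)\rceil$. Then $\Delta\ge2\ln2$ and, for fixed $\eta$,
$$\ln\lambda=\frac{\ln(1/\kappa)}{(1+\eta)\kappa}+O\Big(\frac1\kappa\Big).$$
Since $1/(1+\eta)>1-\eta$, we have $\pi h\sqrt n\le1$ for small $\kappa$ and $n\le\kappa^{-(1-\eta)/\kappa}$. Thus $e_n^*(\kappa)\ge\ln2$.

Finally, $e_n^*(0)\ge e_n^*(\kappa)$ for every $\kappa$. So iii) gives $e_n^*(0)\ge\ln2$ for every $n$, which is the case $p=a=1$ of ii).

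\medskip
\textbf{Step 4: the case $a<1$.}
Let $\delta>0$ be small and $\epsilon:=\delta^{1/(a(1-a))}$. Let $\nu$ be the measure on $[0,1]$ with nonincreasing density $Ka(x\vee\epsilon)^{-a-1}$. Its mass $\tau$ and the mean $\mu$ of $\nu/\tau$ satisfy
$$\tau=K\big((1+a)\epsilon^{-a}-1\big)\asymp\delta^{-1/(1-a)},\qquad\tau\mu=\frac{Ka}{1-a}+O(\delta).$$
In particular $\mu=O(\delta)$. Set $j:=\lceil1/\mu\rceil\asymp\tau$ and
$$w:=K+\frac\tau j=\frac K{1-a}+O(\delta).$$
By complete mixability, there exist $\xi_1,\dots,\xi_j$ with distribution $\nu/\tau$ whose sum is $j\mu\ge1$.

Let $m\ge j$ be a power of two. Consider the vector of length $m$ equal to $(1,0,\dots,0)$ with probability $K/w$, and to $(\xi_1,\dots,\xi_j,0,\dots,0)$ with probability $\tau/(jw)$. Let $(U_1,\dots,U_m)$ be a uniformly random permutation of it, all these choices being independent. Then $\sum_iU_i\ge1$. On $]0,1]$, the distribution of each $U_i$ is $\nu/(mw)$ plus an atom of mass $K/(mw)$ at $1$. Hence $\P(U_i>x)\le Kx^{-a}/(mw)$ for all $x>0$. The variables $Y_i:=(mw)^{1/a}U_i$ therefore satisfy
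$$\P(Y_i>x)\le Kx^{-a},\qquad\P(Y_i>0)=\frac{K+\tau}{mw},\qquad\sum_{i=1}^mY_i\ge(mw)^{1/a}.$$

Let $I$ be an independent Bernoulli variable of parameter $\beta$, and set
$$X_0:=I,\qquad X_1:=I(Y_1\vee1).$$
Both distributions belong to $\Pa_a(1)$. Applying \eqref{eq:double} to the variables $IY_i$ gives $(mw)^{1/a}\R(X_0)\le m^{1/p}\R(X_1)$. So we may take
$$\Delta=\frac{\ln w}a-\frac{a-p}{ap}\ln m,\qquad h^2=\frac{2(K+\tau)}{mw},$$
provided that $\Delta>0$.

If $p\ge a$, we fix $\delta$ and let $m\to\infty$. This gives $e_n(\R)\ge\ln w/(2a)>0$ for every $n$.

If $p<a$, we take $\delta=a-p$, and $m$ the largest power of two with $\ln m\le(p/\delta)\ln w-1$. Then $\Delta\ge\delta$. Moreover $\ln m=\ln V+O(1)$, because $\ln w=\ln\frac K{1-p}+O(\delta)$. In particular $m\ge j$ for small $\delta$, and
$$\liminf_n n\,e_n^*(\kappa)^2\ge\frac{\Delta^2}{4\pi^2h^2}\ge c\,\delta^{2+1/(1-a)}\,V.$$
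\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the upper bounds}

\begin{proof}
By homogeneity we may assume that $s=1$. Since $\Psi\ge1$, the bound $|\widehat\Psi-\Psi|\le\varepsilon\le1/2$ implies $|\ln\widehat\M_p-\ln\M_p(X)|\le2\varepsilon/p$. It is therefore enough to bound $|\widehat\Psi-\Psi|$ with probability at least $4/5$. We work on $\Omega_{20}$, and we use Markov's inequality at level $1/20$ for the terms that are bounded in expectation.

\medskip
\textbf{Step 1: the case $1<a\le2$.}
By \eqref{eq:daniels}, Lemma \ref{lem:loc} applies with $\Lambda:=(20K/(1-p))^{1/(a-1)}$, which is infinite if $\kappa=0$. Set $L':=\Lambda\wedge n^{1/a}\asymp L$. If $L'<\Lambda$, then $L'=n^{1/a}$, and \eqref{eq:daniels} gives $\int_{L'}^\infty|\widehat T-T|\le Cn^{1/a-1}\le Cr_n$. Thus, in all cases,
$$|\widehat\Psi-\Psi|\le\sup_{\lambda\le L'}\Big|\int_0^\lambda(\widehat T-T)\Big|+Cr_n.$$
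If $a<2$, the supremum has expectation at most $Cn^{-1/2}L^{1-a/2}=Cr_n$, by \eqref{eq:mean}.

Let now $a=2$ and $x_1:=\sqrt{20K}$. For $x>x_1$, both $T(x)$ and $\widehat T(x)$ are smaller than $1$, so that $\widehat T-T=(\widehat S-S)/\beta$ there. Hence
$$\beta\,\Big|\int_0^\lambda(\widehat T-T)\Big|\le2\int_0^{x_1}|\widehat S-S|+\Big|\frac1n\sum_{i=1}^n(X_i\wedge\lambda)-\E(X\wedge\lambda)\Big|.$$
The first term has expectation at most $Cn^{-1/2}$. For the second, let $Y_1\le\dots\le Y_n$ be the ordered values of the $X_i\wedge L'$, and let $\zeta_1,\dots,\zeta_n$ be independent random signs. For $\lambda\le L'$ we can write $Y_i\wedge\lambda=t_iY_i$, with $1\ge t_1\ge\dots\ge t_n\ge0$. Summation by parts gives
$$\Big|\sum_{i=1}^n\zeta_i(Y_i\wedge\lambda)\Big|\le\max_{k\le n}\Big|\sum_{i\le k}\zeta_iY_i\Big|.$$
By symmetrisation and Doob's $L^2$ inequality, the supremum over $\lambda\le L'$ of the second term has expectation at most
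$$4\sqrt{\E\big((X\wedge L')^2\big)/n}\le C\sqrt{\ln L/n}.$$
Since $r_n\to0$ uniformly in $\kappa$, this proves i).

\medskip
\textbf{Step 2: the case $p<a\le1$.}
Set $\Lambda:=2V^{1/a}$ and $\Lambda':=20^{1/(a-p)}\Lambda$. For $x\ge\Lambda$,
$$T(x)\le Kx^{-a}\le2^{p-a}(1-p)x^{-p}.$$
By \eqref{eq:daniels}, $\widehat T(x)\le(1-p)x^{-p}$ for $x\ge\Lambda'$. On the fixed interval $[\Lambda,\Lambda']$, the difference $(1-p)x^{-p}-T(x)$ is bounded below by a positive number that does not depend on the distribution. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\widehat T(x)\le(1-p)x^{-p}$ on this interval too, with probability tending to $1$ uniformly on $\Pa_a(1)$.

Lemma \ref{lem:loc} then applies. By \eqref{eq:mean} and $p<a$, its integral has expectation at most
$$Cn^{-1/2}\int_0^\Lambda(1\vee x)^{a/2-1}\,dx\le C\sqrt{V/n}.$$
This proves the upper bound in ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:families}: Bregman and cash additive measures}

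\begin{proof}
\textbf{Step 1: the lower bound in i).}
Let $m$ be a power of two, and let $A_1,\dots,A_m$ be disjoint events of probability $\beta/m$. Set $Y_i:=1+2m^{1/p}\one_{A_i}$. The Bregman superquantile of $\sum_iY_i$ is $m+2m^{1/p}$. Inequality \eqref{eq:double} does not use homogeneity, so $Q_\alpha^{d_\gamma}(Y_1)\ge2$. This reads
$$\phi(1+2m^{1/p})-\phi(1)\ge m\big(\phi(2)-\phi(1)\big).$$
As $\phi$ is increasing, there is $c_1>0$ such that $\phi(x)-\phi(2)\ge c_1x^p$ for all large $x$. This settles the case $p\ge a$.

Let $p<a$ and $N:=20n$, and set
$$J:=\big\lceil(\phi(2)-\phi(1))N^{1-p/a}/c_1\big\rceil.$$
Choose $1=u_0<\dots<u_J=2$ with equal increments of $\phi$. For some $i$ we have $u_{i+1}/u_i\ge2^{1/J}$. Let $X_0:=u_i$. Let $X_1$ equal $N^{1/a}$ with probability $\beta/N$, and $u_i$ otherwise. Both distributions belong to $\Pa_a(1)$, and
$$\phi\big(Q_\alpha^{d_\gamma}(X_1)\big)=\phi(u_i)+\frac{\phi(N^{1/a})-\phi(u_i)}N\ge\phi(u_i)+c_1N^{p/a-1}\ge\phi(u_{i+1}).$$
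We conclude with Lemma \ref{lem:test}, taking $\Delta=\ln2/J$ and $h^2=2/N$.

\medskip
\textbf{Step 2: the lower bound in ii).}
Let $m$ be a power of two in $[20n,40n[$, and let $\P(A)=1/m$. Applying \eqref{eq:double} to a partition of the space gives $\R(\one_A)\ge m^{-1/p}$. With $v:=(\beta m)^{1/a}$, the losses $X_0:=1$ and $X_1:=1+(v-1)\one_A$ have distributions in $\Pa_a(1)$. By cash additivity and homogeneity,
$$\R(X_1)\ge1+(v-1)m^{-1/p}\ge1+c\,n^{1/a-1/p}.$$
We conclude with Lemma \ref{lem:test}, taking $h^2=2/m$.

\medskip
\textbf{Step 3: the upper bounds.}
Take $s=1$, so that $\B_p(X)\ge1$ and $\D_p(X)\ge1$. On $\Omega_{20}$, using \eqref{eq:daniels} and the mean value theorem for the second inequality,
$$|\widehat\B_p^{\,p}-\B_p(X)^p|\le\int_0^\infty px^{p-1}|\widehat T-T|\,dx,\qquad|\widehat\D_p-\D_p(X)|\le C\int_0^\infty(1\vee x)^{-a\kappa}|\widehat T-T|\,dx.$$
Both weights are integrable on $[0,1]$ and are multiples of $x^{d-1}$ on $[1,\infty[$, with $d=p$ and $d=1-a\kappa$ respectively. In both cases $d<a$. We use \eqref{eq:mean} below $n^{1/a}$ and \eqref{eq:daniels} above. With probability at least $9/10$, the error is at most
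$$Cn^{-1/2}\Big(1+\int_1^{n^{1/a}}x^{d-1-a/2}\,dx\Big)+Cn^{d/a-1}.$$
For $d\ne a/2$ this is $O(n^{-\min(1/2,\,1-d/a)})$. Finally, $1-d/a$ equals $1-p/a$ in the first case and $1/p-1/a$ in the second.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}: asymptotic normality}

\begin{proof}
Take $s=1$. On $\Omega_t$, both $\psi(\lambda)$ and $\widehat\psi(\lambda)$ are at most $\lambda^{p-1}\int_0^\lambda\min(1,tKx^{-a})\,dx$. This bound tends to $0$ at $0$ and at $+\infty$, whereas $\widehat\psi(1)\to1$ in probability. Hence, with probability arbitrarily close to $1$, $\widehat\psi$ has a maximiser $\widehat\lambda$ in a fixed compact subset of $]0,+\infty[$.

On this compact set, $G_n:=\sqrt n(\widehat\psi-\psi)$ has supremum norm and Lipschitz constant $O_\P(1)$, by the Dvoretzky--Kiefer--Wolfowitz inequality. The uniqueness of $\lambda_*$ gives $\widehat\lambda\to\lambda_*$ in probability, and
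$$G_n(\lambda_*)\le\sqrt n(\widehat\Psi-\Psi)\le G_n(\widehat\lambda)=G_n(\lambda_*)+o_\P(1).$$

We have $\lambda_*\ge q$, because $\psi(\lambda)=\lambda^p$ on $]0,q]$. Since $F_X^{-1}$ is continuous at $\alpha$, we have $S>\beta$ on $[0,q[$ and $S<\beta$ on $]q,\infty[$. So for each $\epsilon>0$, with probability tending to $1$,
$$\widehat T(x)-T(x)=\beta^{-1}\big(\widehat S(x)-S(x)\big)\one_{x>q}\quad\text{whenever }|x-q|\ge\epsilon.$$
The remaining interval contributes $\epsilon\,O_\P(1)$ to $G_n(\lambda_*)$. Therefore
$$G_n(\lambda_*)=\frac{\lambda_*^{p-1}}\beta\,\sqrt n\int_q^{\lambda_*}(\widehat S-S)+o_\P(1).$$
The integral is the centred empirical mean of the bounded variables $(X_i\wedge\lambda_*-q)_+$. The central limit theorem and the delta method, applied to $p^{-1}\ln\widehat\Psi$, give the result.
\end{proof}

\section{Conclusion}

A concave change of scale buys statistical accuracy by giving up subadditivity, and for Pareto-bounded tails of index $a<2$ it gives up more than is necessary. For the rate $n^{-1/2}$, a distortion needs only the square root of the factor required by a Bregman superquantile, and it is cash additive. The capped superquantile needs less still. Near the threshold of estimability, no $\kappa$-coherent measure of risk improves on its worst-case error by more than a constant when $1<a\le2$, or asymptotically by more than a power of $1/(a-p)$ when $a\le1$.

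These are worst-case statements over $\Pa_a$, and a particular distribution may be much easier. Two questions are left open: the exact polynomial factor in Theorem \ref{thm:main} ii), and the exact rates in the two boundary cases excluded from the upper bounds of Theorem \ref{thm:families}.

\end{document}
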